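\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{{\bigcirc}}
\newcommand{\F}{\Diamond}
\newcommand{\G}{\Box}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\Ud}{\mathbin{\mathcal U^{d}}}
\newcommand{\pat}{\mathbf C}
\newcommand{\n}[1]{\mathsf{#1}}

\title{The Exact Cost of Temporal Contexts\\ Between Path Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternation depth of HyperCTL*, as introduced by Finkbeiner, Rabe and S\'anchez, charges an exponential for temporal operators that stand between path quantifiers. We determine how much of this charge is necessary when the formula is fixed and the system is the input. Every $\omega$-regular context between quantifiers has one of five computable types. From the types of a sequence of contexts we compute a rank $r$. Model checking formulas that nest the contexts in this order is in NLOGSPACE if $r=0$ and in $(r-1)$-EXPSPACE otherwise. For every sequence we prove a matching lower bound, where the formula may also use conjunction, disjunction, ``next'', ``eventually'' and ``infinitely often''. In particular, between existential quantifiers, nested occurrences of ``infinitely often'' cost nothing, those of ``eventually always'' cost one exponential in total, and those of ``always'' cost one exponential each.
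\end{abstract}

\section{Introduction}

Information flow policies compare several executions of a system, and so are hyperproperties rather than properties of single paths~\cite{CS10}. Finkbeiner, Rabe and S\'anchez~\cite{FRS13} showed that many of them can be specified by adding path variables to CTL*. They called their logic HyperCTL, and it is now known as HyperCTL*~\cite{POST14}. Its model checking problem is decidable but non-elementary. The height of the tower of exponentials is bounded in terms of the \emph{alternation depth}, which counts the switches between existential and universal quantifiers and also the occurrences of until and release.

The second part of this count is an overestimate. A remark on efficiency in~\cite{FRS13} points out that temporal operators below the last quantifier need not be counted, and the conclusions ask for efficient fragments of the logic. This leaves the temporal operators \emph{between} quantifiers, which are what makes HyperCTL* a branching-time logic.

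In this paper we determine how far that remark can be extended. Consider fixed formulas that have only existential quantifiers, with the same temporal context repeated $k\ge1$ times between them. Allowing a few harmless connectives along the way, we obtain the following worst-case complexities in the size of the system:
\[
\begin{array}{l@{\qquad}l}
\exists\,\G\F\,\exists\,\G\F\cdots\exists & \text{NLOGSPACE-complete for every $k$},\\
\exists\,\F\G\,\exists\,\F\G\cdots\exists & \text{PSPACE-complete for every $k$},\\
\exists\,\G\,\exists\,\G\cdots\exists & \text{$(k-1)$-EXPSPACE-complete}.
\end{array}
\]
Here $0$-EXPSPACE means PSPACE. The last line shows that the charge for $\G$ cannot be dropped. The first two show that the right charge depends on the whole context in which $\G$ occurs. The order of the contexts matters too: $\exists\,\G\,\exists\,\F\G\,\exists$ is PSPACE-complete, whereas $\exists\,\F\G\,\exists\,\G\,\exists$ is EXPSPACE-complete.

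Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds for \emph{every} sequence of $\omega$-regular contexts. The contexts need not be monotone, so ordinary quantifier alternation is included as the context $\neg x$. The proof uses automata with two parts: a graph that follows finite prefixes, and an acceptance condition that ignores them. Contexts affect the sizes of these two parts in five different ways. Whenever our construction spends an exponential on a context, we extract from that context a gadget which shows that the exponential is needed.

Section~\ref{sec:contexts} defines the five types and states the theorem, and Section~\ref{sec:related} compares it with earlier work. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:applications} draws consequences for fragments and for security policies, and Section~\ref{sec:conclusions} lists open problems.

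\section{Temporal Contexts}\label{sec:contexts}

\subsection{Preliminaries: HyperCTL*}

A \emph{Kripke structure} $K=(S,s_0,\delta,\n{AP},L)$ has a finite set $S$ of states, an initial state $s_0$, a nonempty set $\delta(s)$ of successors for each state, and a labeling $L:S\to2^{\n{AP}}$. HyperCTL* formulas are built from atoms $a_\pi$, where $a\in\n{AP}$ and $\pi$ is a path variable, by $\neg$, $\vee$, $\X$, $\U$ and $\exists\pi$. The operators $\wedge$, $\F$, $\G$, $\mathcal W$ and $\forall\pi$ are derived as usual.

A formula is evaluated on a tuple $\Pi$ of infinite paths, one for each variable in scope. The atom $a_\pi$ refers to the first state of $\pi$. Temporal operators advance all paths together, and $\Pi[i,\infty)$ denotes the tuple of suffixes from position $i$. The formula $\exists\pi.\varphi$ holds if $\varphi$ holds after appending to $\Pi$ some path that starts in the current state of the last path of $\Pi$, or in $s_0$ if $\Pi$ is empty.\footnote{In~\cite{FRS13}, formulas may also use propositions that do not occur in $K$ and are unconstrained. We use only propositions of $K$, so our lower bounds do not rely on that feature.}

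A \emph{sentence} is a closed formula $\exists\pi.\varphi$. Its \emph{model checking problem} asks, given $K$, whether it holds on the empty tuple. Our upper bounds extend to Boolean combinations of sentences, since the complexity classes involved are closed under Boolean operations. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPSPACE allows space $\exp_j(n^{O(1)})$. We write NBA for nondeterministic B\"uchi automaton.

\subsection{Syntax and Semantics}

Let $P$ and $H$ be disjoint finite sets of \emph{parameters} and \emph{holes}, and let $\Gamma=2^{P\cup H}$. A \emph{context} is an $\omega$-regular language $C\subseteq\Gamma^\omega$. We usually describe it by an LTL formula, with parameters $p,q$ and holes $x,x_1,x_2$. We consider formulas of the form
\[
\varphi\ ::=\ \theta\ \ \big|\ \ \exists\pi.\,\varphi\ \ \big|\ \ C\big[(\theta_p)_{p\in P};\,(\varphi_x)_{x\in H}\big],
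\]
where $\theta$ and the $\theta_p$ are quantifier-free HyperCTL* formulas. The last formula holds on $\Pi$ if its \emph{truth word} belongs to $C$. Letter $i$ of the truth word consists of those $p$ and $x$ for which $\theta_p$ and $\varphi_x$ hold on $\Pi[i,\infty)$.

For LTL contexts this is just substitution, and it yields ordinary HyperCTL* formulas. Conversely, every HyperCTL* formula has this form: write $\forall$ as $\neg\exists\neg$, and take as contexts the maximal parts of the syntax tree between quantifiers.

\subsection{Types and Rank}

A \emph{mark} of a word over $\Gamma$ is a pair $(i,x)$ such that letter $i$ contains the hole $x$. We write $\gamma\sqsubseteq\gamma'$ if $\gamma$ results from $\gamma'$ by erasing some marks, and $v^\circ$ for the word $v$ with all marks erased. Parameters are never erased. The context $C$ is \emph{monotone} if $\gamma\in C$ and $\gamma\sqsubseteq\gamma'$ imply $\gamma'\in C$. It is \emph{locally monotone} if this holds whenever $\gamma$ and $\gamma'$ differ in finitely many marks.

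For each context we fix a morphism $h$ from $\Gamma^*$ onto a finite monoid $M$ such that membership of an infinite product $v_0v_1\cdots$ of nonempty words in $C$ depends only on $h(v_0),h(v_1),\dots$. Such a morphism can be computed from an NBA for $C$~\cite{Buchi62}, and we may assume that only the empty word is mapped to $1$. We use two \emph{erasure conditions}. They range over all finite words $u,y$, all infinite words $z$, and all nonempty words $v$ such that $h(v)$ is idempotent:
\begin{align}
u\,v\,z\in C\quad&\Longrightarrow\quad u\,v\,v^\circ v\,z\in C,\tag{E1}\\
u\,(v\,y)^\omega\in C\quad&\Longrightarrow\quad u\,(v\,v^\circ v\,y)^\omega\in C.\tag{E2}
\end{align}
Informally, (E1) lets us drop the marks in the middle of one long repetition, and (E2) lets us do so in infinitely many. A context is \emph{light} if it is locally monotone and satisfies (E1).

\begin{definition}[Type, Rank]
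The \emph{type} of a context, and its \emph{effect} on pairs $(a,t)$ of natural numbers, are given by the following table.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|l|l|l}
\text{type}&\text{condition}&\text{effect on }(a,t)&\text{examples}\\\hline
1&\text{monotone, light, (E2)}&(a,\ t)&p\U x,\ \ \G\F x,\ \ \G(p\to\F x)\\
2&\text{monotone, light, not (E2)}&(a,\ \max(t,a+1))&\F\G x,\ \ \G\F(p\wedge x\U q)\\
3&\text{monotone, not light}&(a+1,\ \max(t,a+1))&\G x,\ \ x\U p,\ \ \G(p\to\X x)\\
4&\text{not monotone, light}&(a,\ t+1)&\G\F\neg x,\ \ \F\G\neg x\\
5&\text{not monotone, not light}&(a+1,\ t+1)&\neg x,\ \ \G\neg x
\end{array}
\]
A \emph{pattern} is a finite sequence $\pat=C_1\cdots C_k$ of contexts, listed from the outside in. Its \emph{cost} $(a,t)$ is obtained from $(0,0)$ by applying the effects of $C_k,\dots,C_1$, in this order. Its \emph{rank} is $t$.
\end{definition}

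Every cost satisfies $a\le t$. Types are computable. Both kinds of monotonicity can be stated in monadic second-order logic over $\omega$. The erasure conditions involve only finitely many cases, because $z$ can be taken ultimately periodic and only the images of the words under $v\mapsto(h(v),h(v^\circ))$ matter.

We call $x_1\wedge x_2$, $x_1\vee x_2$, $\X x$, $\F x$ and $\G\F x$ the \emph{basic} contexts. A formula \emph{follows} a pattern $\pat$ if, on every branch of its syntax tree, the non-basic contexts form a subsequence of $\pat$. Quantifiers $\exists\pi$ and quantifier-free subformulas are not restricted.

\begin{theorem}\label{thm:main}
Let $\pat$ be a pattern of rank $r$. The model checking problem of every fixed sentence that follows $\pat$ is in \textup{NLOGSPACE} if $r=0$, and in $(r-1)$-\textup{EXPSPACE} if $r\ge1$. For some fixed sentence that follows $\pat$, it is complete for this class under logspace reductions.
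\end{theorem}

\subsection{Examples}

The basic contexts have type~1. The first three inspect only two letters, and these are the same on both sides of (E1) and (E2) once we replace each $v$ by $vv$. The other two are preserved by the insertion of letters.

The response context $\G(p\to\F x)$ also has type~1. In (E1) and (E2), an occurrence of $p$ in the factor $vv^\circ$ is followed by one in the last copy of $v$, and that one is answered as in the original word.

The context $\F\G x$ ignores finite prefixes, so it is light. It violates (E2) for a suitable power $v$ of the letter $\{x\}$, and so has type~2. The same choice of $v$ shows that $\G x$ violates (E1), and so has type~3. The pattern $(\G x)(\F\G x)$ therefore has cost $(1,1)$, while $(\F\G x)(\G x)$ has cost $(1,2)$.

\section{Related Measures of Alternation}\label{sec:related}

\paragraph*{Alternation depth.}
In the size of the system, Finkbeiner, Rabe and S\'anchez~\cite{FRS13} give an NLOGSPACE bound for a single block of leading quantifiers, and show that the general problem is PSPACE-hard. Clarkson et al.~\cite{POST14} retain the charge for until and release and state upper bounds in the size of the system for every depth. A direct automata construction appears in~\cite{FRS15}. For prenex formulas with $k\ge1$ alternations, the problem is $(k-1)$-EXPSPACE-complete in the size of the system~\cite{FRS15,Rabe16}. This corresponds to the pattern $(\neg x)^k$.

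The closest work on temporal operators between quantifiers is that of Bozzelli, Maubert and Pinchinat~\cite{BMP15}. They introduce a syntactic \emph{strong alternation depth} for non-prenex formulas. They determine the complexity of each of its levels, with the formula as part of the input, for QPTL and for an extension of HyperCTL* with past operators. Completeness for a level is a statement about the hardest formulas in that level. Theorem~\ref{thm:main} instead gives tight bounds for each sequence of contexts separately. To our knowledge the classification is new, as are the collapses for $\G\F$ and $\F\G$.

\paragraph*{Techniques.}
Our lower bounds measure distances with nested binary counters, as do Stockmeyer~\cite{Sto74} and Sistla, Vardi and Wolper~\cite{SVW87}. The new step is to drive these counters by an arbitrary context of a given type. The upper bounds use the classical ideas of merging runs~\cite{McN66}, breakpoints~\cite{MH84} and backward determinism~\cite{CM03}. Treating prefixes separately from limit behavior is familiar from the families of right congruences of Maler and Staiger~\cite{MS97}. The erasure conditions have the shape of the inequalities that characterize polynomial closure~\cite{PW97}.

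\section{Model Checking: Upper Bounds}\label{sec:upper}

\subsection{Erasing Marks}

We first show that a light context needs only boundedly many marks in any prefix, and that a context of type~1 needs only small, widely spaced groups of marks.

\begin{lemma}\label{lem:erase}
For every light context $C$ there is a constant $c\ge1$ such that the following holds for all $\gamma\in C$.
\begin{enumerate}
\item There is $\beta\sqsubseteq\gamma$ with at most $c$ marks such that $\beta[0,i)\,\gamma[i,\infty)\in C$ for all $i$.
\item If $C$ has type~1, there are sets $B_0,B_1,\dots$ of at most $c$ marks of $\gamma$ each, with $B_j$ located at positions $\ge j$, such that for every infinite $J\subseteq\{1,2,\dots\}$, keeping only the marks in $B_0\cup\bigcup_{j\in J}B_j$ leaves a word in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut a finite word $s$ just before each marked position, and color each pair of cuts by the image under $h$ of the factor between them. By Ramsey's theorem there is a $c$ such that, if $s$ has more than $c$ marks, some four cuts are monochromatic. Then $s=s_1v_1v_2v_3s_2$, where $h(v_1)=h(v_2)=h(v_3)$ is idempotent and $v_2$ contains a mark. We \emph{reduce} $s$ to $s'=s_1v_1v_2^\circ v_3s_2$. Under (E1), $sz\in C$ implies $s'z\in C$. Under (E2), $u(ys)^\omega\in C$ implies $u(ys')^\omega\in C$, as we see by rotating the period so that it starts with $v_1$. Repeated reduction leaves at most $c$ marks.

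(1) For each $j$, reduce $\gamma[0,j)$ to a word $\beta_j$ with at most $c$ marks such that $\beta_j\gamma[j,\infty)\in C$. By K\"onig's lemma there is an infinite word $\beta$, each prefix of which is a prefix of some $\beta_j$. It has at most $c$ marks, and $\beta\sqsubseteq\gamma$. If $\beta[0,i)$ is a prefix of $\beta_j$, then $\beta[0,i)\gamma[i,\infty)$ results from $\beta_j\gamma[j,\infty)$ by adding finitely many marks. Hence it belongs to $C$.

(2) By the infinite Ramsey theorem, $\gamma=uv_0v_1\cdots$ with $h(v_i)=e$ and $h(v_i^\circ)=f$ for all $i$, where $e$ and $f$ are idempotent. Thus $uv_0^\omega\in C$, and (E2) gives $u(v_0v_0^\circ v_0)^\omega\in C$. Regrouping the factors shows that $uv_0(v_0^\circ v_i)^\omega\in C$ for every $i$. Reduce $v_i$ to a word $v_i'$ with at most $c$ marks such that $uv_0(v_0^\circ v_i')^\omega\in C$.

Choose even indices $2\le i_1<i_2<\cdots$ for which $h(v_{i_j}')$ has the same value $g$. Reduce $uv_0$ to a word $u'$ with at most $c$ marks such that $u'(v_0^\circ v_{i_1}')^\omega\in C$. Let $B_0$ be the marks of $\gamma$ that survive in $u'$, and $B_j$ those that survive in $v_{i_j}'$. For any infinite $J$, the resulting word consists of $u'$ followed by factors with images $f,g,f,g,\dots$. It therefore belongs to $C$.
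\end{proof}

\subsection{Split Automata}

\begin{definition}[Split Automaton]
A \emph{split automaton} over $\Sigma$ consists of a finite directed graph on a set $Q$ of states, a labeling $\lambda:Q\to\Sigma$, a set $I\subseteq Q$, and a set of infinite walks called \emph{good}. We require that a walk $q_0q_1\cdots$ is good if and only if $q_1q_2\cdots$ is good. The good walks are specified by a \emph{tail automaton}, an NBA over the alphabet $Q$ that accepts a walk exactly if it is good. The language consists of the label sequences of the good walks that start in $I$. The automaton has \emph{size} $(n,m)$ if $|Q|\le n$ and the tail automaton has at most $m$ states.
\end{definition}

An NBA with $k$ states yields a split automaton of size $(k|\Sigma|,2)$: pair each state with the letter to be read, and call a walk good if it visits accepting states infinitely often. Conversely, a split automaton of size $(n,m)$ yields an NBA with $O(nm)$ states. Projection changes only $\lambda$. Intersection is a product construction, of size $(nn',2mm')$.

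Fix $K$. For a formula with $j$ variables in scope, let $\Sigma=S^{j+1}$. The first component belongs to a dummy variable from which the outermost quantifier branches. The semantics makes sense for arbitrary sequences of states, so the formula defines a language over $\Sigma$. A sentence holds in $K$ exactly if its language contains $s_0^\omega$.

We build split automata for these languages by induction. For a quantifier-free formula we use the translation of LTL to NBA~\cite{VW94}. For $\exists\pi.\varphi$, we start from the automaton for $\varphi$. We keep the edges along which the component of $\pi$ follows $\delta$, and the initial states in which that component equals the preceding one. Then we project the component away. This does not increase the size.

\subsection{Applying a Context}

Consider $C[(\theta_p);(\varphi_x)]$. Form the disjoint union of the split automata for the $\varphi_x$, with state set $Q$ and initial sets $I_x$, and let it have size $(n,m)$. Let $\n{Par}$ be the set of pairs $(w,\gamma)\in(\Sigma\times\Gamma)^\omega$ in which the parameters of $\gamma$ are the truth values of the $\theta_p$ along $w$. This is an LTL condition. Increasing $n$ and $m$ if necessary, we assume that $n,m\ge2$, that $n\ge|\Sigma||\Gamma|$, and that $\n{Par}$ has a split automaton of size $(n,2)$. For a fixed formula, this requires only a polynomial value of $n$.

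Given $w\in\Sigma^\omega$, a \emph{witness} is a good walk labeled by a suffix $w[i,\infty)$. We regard it as occupying one state at each time $\ge i$. A mark $(i,x)$ is \emph{valid} if it has a witness that starts in $I_x$ at time $i$. Thus the valid marks are the marks of the truth word. Two witnesses \emph{meet} if they occupy the same state at the same time. A family of witnesses is \emph{coherent} if any two that meet coincide from then on. It has \emph{width} at most $k$ if it occupies at most $k$ states at each time.

\begin{lemma}\label{lem:merge}
Every countable family of witnesses can be made coherent without changing starting times or starting states. In a coherent family of width at most $k$, meeting is an equivalence relation with at most $k$ classes.
\end{lemma}

\begin{proof}
Process the witnesses in sequence. At the first time that the current witness meets one already processed, let it follow that one forever. This preserves coherence, and the new walk is good because it has a good suffix. In a coherent family, two witnesses meet exactly if they eventually coincide. Finally, $k+1$ inequivalent witnesses would occupy $k+1$ states once all of them have started.
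\end{proof}

Let $\n{Val}_k$ be the set of pairs $(w,\gamma)$ such that the marks of $\gamma$ have a coherent family of witnesses of width at most $k$. By Lemma~\ref{lem:merge}, $\n{Val}_n$ says simply that all marks of $\gamma$ are valid. Let $\n{Ex}$ be the set of pairs in which the marks of $\gamma$ are exactly the valid ones.

\begin{lemma}\label{lem:val}
$\n{Val}_k$ has a split automaton of size $(n^{O(k)},(mn)^{O(k)})$, and $\n{Ex}$ has one of size $(2^{O(n)},2^{O((mn)^2)})$.
\end{lemma}

\begin{proof}
For $\n{Val}_k$, a state is a tuple $(\sigma,g,R,f)$. Here $(\sigma,g)\in\Sigma\times\Gamma$ is its label, $R\subseteq\lambda^{-1}(\sigma)$ has at most $k$ elements and intersects $I_x$ for each hole $x\in g$, and $f$ selects a successor for each state of $R$. There is an edge to $(\sigma',g',R',f')$ if $f(R)\subseteq R'$. All states are initial.

Along a walk, each $q\in R_i$ starts a \emph{thread} $q,f_i(q),f_{i+1}(f_i(q)),\dots$. We call the walk good if all its threads are good. This does not depend on the first state of the walk, since every thread that starts at time $0$ continues as one that starts at time $1$. The threads of a good walk form a coherent family of witnesses of width at most $k$. Conversely, such a family determines a good walk, with $R_i$ the set of states occupied at time $i$.

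Threads fall into at most $k$ classes, and goodness is constant on each class. The tail automaton waits until a time of its choice and selects at most $k$ of the current threads. It runs a copy of the given tail automaton on each. It also checks that every thread eventually meets a selected one. For this it keeps a subset of $R_i$, moves it along $f_i$, and removes the states of the selected threads. When the subset becomes empty, it is refilled with the current set $R_i$, and this must happen infinitely often. A counter combines the at most $k+1$ B\"uchi conditions. In total this takes $(mn)^{O(k)}$ states.

For $\n{Ex}$, a state is a triple $(\sigma,g,R)$ with $R\subseteq Q$, such that a hole $x$ is in $g$ exactly if $R\cap I_x\ne\emptyset$. All states are initial, and there is an edge to $(\sigma',g',R')$ if
\[
R=\{q\in Q\mid\lambda(q)=\sigma\text{ and $q$ has a successor in }R'\}.
\]
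Let $G_i$ be the set of states from which a witness starts at time $i$. As goodness ignores prefixes, the sets $G_i$ obey the same recurrence. Call a walk good if $R_i=G_i$ for all $i$. By the recurrence, $R_1=G_1$ implies $R_0=G_0$. So this defines a split automaton, and its language is $\n{Ex}$.

The tail automaton checks two inclusions. An NBA with $O(nm)$ states can guess a witness that starts outside $R_i$ at some time $i$. Its complement has $2^{O((nm)^2)}$ states~\cite{SVW87} and checks that $G_i\subseteq R_i$ for all $i$. For the other inclusion, guess successor functions $f_i:R_i\to R_{i+1}$ and check as above, with $k=n$, that all threads are good. This implies $R_i\subseteq G_i$. If $R_i=G_i$ for all $i$, then suitable functions exist by Lemma~\ref{lem:merge}.
\end{proof}

\begin{lemma}\label{lem:step}
The formula $C[(\theta_p);(\varphi_x)]$ has a split automaton of the following size, where the constants depend only on $C$.
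\[
\begin{array}{l|ccccc}
\text{type of }C&1&2&3&4&5\\\hline
\text{graph}&n^{O(1)}&n^{O(1)}&n^{O(n)}&n^{O(1)}&2^{O(n)}\\
\text{tail}&(mn)^{O(1)}&(mn)^{O(n)}&(mn)^{O(n)}&2^{O((mn)^2)}&2^{O((mn)^2)}
\end{array}
\]
\end{lemma}

\begin{proof}
In each case we express the language as the projection to $\Sigma$ of a language over $\Sigma\times\Gamma$. We regard $C$ as a condition on the second component, and write $\gamma^*$ for the truth word on $w$.

\emph{Types 3 and 5.} For type~5 take $\n{Par}\cap\n{Ex}\cap C$. For type~3, monotonicity allows us to take $\n{Par}\cap\n{Val}_n\cap C$.

\emph{Type 1.} Take $\n{Par}\cap\n{Val}_{3c}\cap C$, with $c$ from Lemma~\ref{lem:erase}. If $(w,\gamma)$ is in this language, then $\gamma\sqsubseteq\gamma^*$, and so $\gamma^*\in C$.

Conversely, let $\gamma^*\in C$. Choose coherent witnesses for all its marks, and take the sets $B_j$ of Lemma~\ref{lem:erase}(2). There are at most $n$ classes of witnesses, so infinitely many $B_j$ with $j\ge1$ use the same set of classes. Among these indices choose $j_1<j_2<\cdots$ so that every witness for $B_{j_l}$ has started, and has met a witness for $B_{j_1}$, before time $j_{l+1}$. Keep only the marks in $B_0$ and in the $B_{j_l}$. The resulting word is in $C$. Before time $j_1$, only witnesses for $B_0$ have started. At a time in $[j_l,j_{l+1})$, every occupied state is occupied by a witness for $B_0$, $B_{j_1}$ or $B_{j_l}$. So the width is at most $3c$.

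\emph{Types 2 and 4.} Let $Z=\n{Val}_n$ for type~2 and $Z=\n{Ex}$ for type~4. Let $W$ be the set of pairs $(w,\beta)$ for which some $\gamma$ with the same parameters as $\beta$ satisfies
\[
(w,\gamma)\in Z\qquad\text{and}\qquad\beta[0,i)\,\gamma[i,\infty)\in C\ \text{ for almost all }i.
\]
Take $\n{Par}\cap\n{Val}_c\cap W$. If $\gamma^*\in C$, then Lemma~\ref{lem:erase}(1) provides a suitable $\beta$, with $\gamma=\gamma^*$. Conversely, a pair in this language gives a word $\beta[0,i)\gamma[i,\infty)\sqsubseteq\gamma^*$ in $C$. For type~2, monotonicity implies $\gamma^*\in C$. For type~4 we have $\gamma=\gamma^*$, and local monotonicity suffices.

It remains to give a split automaton for $W$ with a small graph. Its states are the triples $(\sigma,g,\mu)\in\Sigma\times\Gamma\times M$, and they are initial if $\mu=1$. The successors of such a state are all triples with last component $\mu\,h(g)$. Call a walk labeled by $(w,\beta)$ good if some $\gamma$ with the parameters of $\beta$ satisfies $(w,\gamma)\in Z$ and
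\[
h^{-1}(\mu_i)\,\gamma[i,\infty)\subseteq C\quad\text{for almost all }i.
\]
On walks from initial states, this is the definition of $W$. A pair in $Z$ stays in $Z$ when its first letter is removed. It can also be extended to the left within $Z$, for any prescribed letter of $\Sigma$ and any parameters. So goodness does not depend on the first state. The displayed condition is an $\omega$-regular property of $\gamma$ and $\mu_0\mu_1\cdots$ that depends only on $C$. The tail automaton guesses $\gamma$ and runs an NBA for this property in parallel with an NBA for $Z$.

In all five cases, the sizes now follow from Lemma~\ref{lem:val}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $E_j$ stand for a bound of the form $\exp_j(|K|^{O(1)})$. Suppose that the arguments of a context have automata of size $(E_a,E_t)$, where $a\le t$. By Lemma~\ref{lem:step}, the result has size $(E_{a'},E_{t'})$, where $(a',t')$ is the effect of the context on $(a,t)$. For types~2 and~3, this uses that $n\log(mn)$ is bounded by $E_{\max(a,t-1)}$.

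Effects preserve the componentwise order and never decrease a component, and basic contexts have no effect. Hence a fixed sentence that follows a pattern of rank $r$ has an NBA with $E_r$ states. Each construction can be carried out in space logarithmic in the stated bound on its output. Indeed, states are tuples, sets or functions that fit in this space, transitions are checked locally, and the same is true of the complementation in~\cite{SVW87}. We compose a fixed number of these constructions, recomputing intermediate results on demand, and search for an accepting run on $s_0^\omega$. This takes nondeterministic space $O(\log E_r)$, which gives the claimed classes.
\end{proof}

\section{Model Checking: Lower Bounds}\label{sec:lower}

In the lower bound, the two components of the cost describe two abilities. The first component determines how large a distance a formula can measure starting \emph{now}. The second determines how large a computation it can verify if that computation is \emph{repeated forever}.

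\subsection{The Systems}

For $n\ge2$, put $d_0=n$ and $d_{j+1}=d_j2^{d_j}$. Then $d_j\ge\exp_j(n)$.

We use the standard encoding of a computation of a universal deterministic one-tape machine as a sequence of configurations of equal length~\cite{Sto74}. It provides an alphabet $\Lambda$ with symbols $\#$, $\n{blank}$ and $\n{acc}$, and a local rule $\Delta:\Lambda^3\to\Lambda$. An \emph{input} is a word $\iota\in\Lambda^n$ that begins with $\#$. For $d\ge n$, its \emph{computation of width $d$} is the infinite word given by
\[
\kappa_0\cdots\kappa_d=\iota\;\n{blank}^{d-n}\,\#,\qquad\kappa_{i+d+1}=\Delta(\kappa_i,\kappa_{i+1},\kappa_{i+2}).
\]
Since inputs can be padded with blanks, deciding whether $\n{acc}$ occurs in the computation of width $d_j$ is $j$-EXPSPACE-hard for every fixed $j\ge0$.

Let $V$ be a sufficiently large finite set of \emph{choice propositions}, depending only on the contexts under consideration and containing $\n{reset}$. The structure $K_\iota$ has states $(A,i)$ with $A\subseteq V$ and $1\le i\le n+1$. For every $A'\subseteq V$ there is a transition from $(A,i)$ to $(A',i')$, where $i'=1$ if $\n{reset}\in A'$, and $i'=\min(i+1,n+1)$ otherwise. The label of $(A,i)$ consists of $A$, the proposition $\n{out}$ if $i=n+1$, and a proposition that \emph{displays} the $i$-th symbol of the word $\iota\,\n{blank}$. The initial state is arbitrary. This structure is computable from $\iota$ in logarithmic space.

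A new path shares its first state with an old one. Throughout this section we therefore read every atom $a_\pi$ as $\X a_\pi$, and count positions accordingly. A quantifier can then choose the values of $V$ freely from the current position on, whichever path it branches from. Moreover, it can impose any fixed $\omega$-regular condition on some of the choice propositions: further choice propositions encode an accepting run of an NBA, which a quantifier-free formula checks. We write $\n{ctrl}$ for such formulas. All quantified variables are fresh.

\subsection{Measuring Distances}

For quantifier-free $\theta,\theta'$, let $\theta\Ud\theta'$ mean that $\theta$ holds at positions $0,\dots,d-1$ and $\theta'$ holds at position $d$. We abbreviate $\n{true}\Ud\theta'$ by $\X^d\theta'$. A \emph{$j$-test} is a Boolean combination of quantifier-free formulas and of such expressions with $d=d_j$. For a $j$-test $\xi$, let $\xi[f]$ be the quantifier-free formula obtained by replacing each $\theta\Ud\theta'$ with $(\theta\wedge\neg f)\U(f\wedge\theta')$. If the first occurrence of $f$ is exactly $d_j$ steps ahead, then $\xi$ and $\xi[f]$ have the same truth value.

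A pattern \emph{expresses} a property if one formula that follows the pattern is equivalent to the property on all structures $K_\iota$ and all tuples of paths. In particular, the formula must not depend on $n$. We consider four abilities of a pattern. In each, $\xi$ ranges over all $j$-tests and $\theta_0,\theta_1$ over all quantifier-free formulas:
\[
\begin{array}{ll@{\qquad\quad}ll}
\n{Test}(j):&\text{it expresses }\xi,&\n{Until}(j):&\text{it expresses }\xi\U\theta_1,\\
\n{Rec}(j):&\text{it expresses }\G\F\xi,&\n{Block}(j):&\text{it expresses }\G\F(\theta_0\wedge(\xi\U\theta_1)).
\end{array}
\]
By the basic contexts, $\n{Test}(j)$ implies $\n{Rec}(j)$, and $\n{Until}(j)$ implies $\n{Block}(j)$. Every pattern has $\n{Test}(0)$, as shown by the formula
\[
\exists\sigma.\ \n{reset}_\sigma\wedge\X\G\neg\n{reset}_\sigma\wedge\xi[\n{out}_\sigma].
\]

\begin{lemma}\label{lem:counter}
$\n{Until}(j)$ implies $\n{Test}(j+1)$, and $\n{Block}(j)$ implies $\n{Rec}(j+1)$.
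\end{lemma}

\begin{proof}
Let $d=d_j$. We use choice propositions $b,s,c,o,f$ of a path $\sigma$ and omit the index $\sigma$. In the \emph{standard counter}, $b$ spells the $d$-bit numbers $0,1,2,\dots$ modulo $2^d$, least significant bit first. The proposition $s$ marks the first bit of each number, and $c$ marks the bits that the next increment flips. The formula $\n{ov}=b\wedge c\wedge\X s$ first holds at position $d2^d-1$. Define $\n{count}=\n{start}\wedge(\n{step}\U\n{stop})$, where
\begin{align*}
\n{start}={}&o\wedge c\wedge\neg b,\qquad\qquad\n{stop}=\n{ov}\wedge\neg f\wedge\X f,\\
\n{step}={}&\neg\n{ov}\wedge\neg f\wedge\Big(o\to\big((\neg b\wedge(s\leftrightarrow o)\wedge\X\neg o)\Ud\n{true}\big)\Big)\\
&\wedge\big(\X c\leftrightarrow(\X s\vee(b\wedge c))\big)\wedge\big(s\leftrightarrow\X^ds\big)\wedge\big((b\oplus c)\leftrightarrow\X^db\big).
\end{align*}
Here $\oplus$ is exclusive or, and $\n{step}$ is a $j$-test.

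Suppose that $\n{count}$ holds, with the until fulfilled at position $e$. Since $\n{start}$ contradicts $\n{stop}$, the test $\n{step}$ holds at position $0$. This forces the standard values of $s$ and $b$ on $[0,d)$. By induction on positions, $s$ and $b$ are standard on $[0,e+d)$, and $c$ is standard on $[0,e]$. As $d\ge2$, the values of $\n{ov}$ are standard on $[0,e]$. Hence $e=d2^d-1$, and the first $f$ is exactly $d_{j+1}$ steps ahead.

Conversely, $\n{count}$ holds whenever $\sigma$ continues with the first $d_{j+1}+d$ letters of the standard counter, with $o$ only at position $0$ and $f$ only at position $d_{j+1}$ of this finite word. Therefore, for every $(j+1)$-test $\xi$,
\[
\xi\ \equiv\ \exists\sigma.\,\n{count}\wedge\xi[f_\sigma]\qquad\text{and}\qquad\G\F\xi\ \equiv\ \exists\sigma.\,\G\F(\n{count}\wedge\xi[f_\sigma]).
\]
For the second equivalence from left to right, place disjoint copies of the finite word at infinitely many positions where $\xi$ holds. The two right-hand sides are expressible by $\n{Until}(j)$ and $\n{Block}(j)$, respectively.
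\end{proof}

\begin{lemma}\label{lem:hard}
If a pattern has $\n{Block}(j)$, then some sentence that follows it has a $j$-\textup{EXPSPACE}-hard model checking problem.
\end{lemma}

\begin{proof}
Let $d=d_j$, and let choice propositions of a path $\pi$ encode one symbol of $\Lambda$ at each position. Let $\n{same}_\pi$ say that this symbol is the displayed one. Define the $j$-test
\begin{align*}
\xi={}&\Big(\n{reset}_\pi\to\big((\n{same}_\pi\wedge\X\neg\n{reset}_\pi)\Ud\#_\pi\big)\Big)\\
&\wedge\bigwedge_{a,b,c\in\Lambda}\Big(a_\pi\wedge\X b_\pi\wedge\X\X c_\pi\to\X^d\X\,\Delta(a,b,c)_\pi\Big),
\end{align*}
and consider $\exists\pi.\,\G\F\big(\n{reset}_\pi\wedge\neg\n{acc}_\pi\wedge(\xi\U\n{acc}_\pi)\big)$.

Suppose that the formula under $\G\F$ holds at some position. Then $\xi$ holds there, and its first conjunct forces $\pi$ to continue with $\kappa_0\cdots\kappa_d$. The second conjunct forces $\pi$ to follow the computation up to an occurrence of $\n{acc}$. Conversely, suppose that $\kappa_e=\n{acc}$. Then the path that repeats $\kappa_0\cdots\kappa_{e+d}$ forever, with a reset exactly at the start of each repetition, satisfies the formula. So the sentence holds in $K_\iota$ exactly if $\n{acc}$ occurs in the computation of width $d_j$.
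\end{proof}

\subsection{Extracting Gadgets from a Context}

We now show what is gained by putting a context $C$ in front of a pattern $\pat$. All three constructions use a path $\tau$ with a choice proposition $\n{need}$. Given a $j$-test $\xi$, we write $\xi'$ for the $j$-test $\n{need}_\tau\to\xi$.

The path $\tau$ also spells a word over $\Gamma$, through propositions $p_\tau$ and $x_\tau$. When it spells a pair $\gamma\sqsubseteq\gamma'$, the marks of $\gamma'$ are given by propositions $x'_\tau$. We apply $C$ in two ways:
\begin{align*}
\n{Switch}(\chi)&=C\big[(p_\tau)_p;\ (x_\tau\vee(x_\tau'\wedge\chi))_x\big],\\
\n{Filter}_\ell&=C\Big[(p_\tau)_p;\ \Big(x_\tau\wedge\big(\neg\n{zone}_\tau\vee\textstyle\bigwedge_{s=0}^{2\ell}\X^s\xi'\big)\Big)_x\Big].
\end{align*}
In each use of $\n{Filter}_\ell$, the proposition $\n{zone}$ covers certain copies of a word $v$ of constant length $\ell$. Call such a copy \emph{dead} if $\bigwedge_{s=0}^{2\ell}\X^s\xi'$ fails at all its positions. The following facts are immediate.
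\begin{itemize}
\item[(F1)] The truth word results from the spelled word by erasing marks inside the zone. A dead copy of $v$ becomes $v^\circ$. If $\xi'$ holds everywhere, nothing is erased.
\item[(F2)] If a copy of $v$ in the zone is not dead, then $\xi'$ holds at the $\ell$ positions after it.
\end{itemize}

\begin{lemma}\label{lem:until}
If $\pat$ has $\n{Test}(j)$ and $C$ is not light, then $C\pat$ has $\n{Until}(j)$.
\end{lemma}

\begin{proof}
Suppose first that $C$ is not locally monotone. Then, for some position $b$, there are $\gamma\in C$ and $\gamma'\notin C$ such that $\gamma'$ results from $\gamma$ by adding one mark at $b$. Let $\n{ctrl}$ say that $\tau$ spells such a pair. Under $\n{ctrl}$, the formula $\n{Switch}(\chi)$ holds exactly if $\chi$ fails at position $b$. So in
\[
\exists\tau.\ \n{ctrl}\wedge(\n{need}_\tau\U\theta_1)\wedge\textstyle\bigwedge_{s<b}\X^s\xi'\wedge\n{Switch}(\F\neg\xi')
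\]
the last two conjuncts together say $\G\xi'$. The formula is therefore equivalent to $\xi\U\theta_1$. Both $\xi'$ and $\neg\xi'$ are $j$-tests, so $\pat$ expresses them, and the formula follows $C\pat$.

Otherwise $C$ is locally monotone and violates (E1). Thus $uvz\in C$ and $uvv^\circ vz\notin C$, where $h(v)$ is idempotent. The set of suitable $z$ is $\omega$-regular, so we can take $z$ ultimately periodic. Let $\ell=|v|$. Let $\n{ctrl}$ say that $\tau$ spells $uv\,v^i\,vz$ for some $i\ge0$, that $\n{zone}$ covers exactly the factor $v^i$, and that $\n{need}$ holds only within the prefix $uv\,v^i$. We claim that $\xi\U\theta_1$ is equivalent to
\[
\exists\tau.\ \n{ctrl}\wedge(\n{need}_\tau\U\theta_1)\wedge\textstyle\bigwedge_{s<|u|+2\ell}\X^s\xi'\wedge\n{Filter}_\ell.
\]
If $\xi\U\theta_1$ is fulfilled at position $e$, let $\n{need}$ hold exactly before $e$, and take $i$ large. Then $\xi'$ holds everywhere, and the truth word is $uv^{i+2}z\in C$.

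Conversely, suppose that the formula holds. If some copy were dead, the truth word would result by finitely many erasures from a word $uv^{i_1}v^\circ v^{i_2}z$ with $i_1,i_2\ge1$. That word is not in $C$, which contradicts local monotonicity. So no copy is dead. By (F2) and the third conjunct, $\xi'$ holds throughout $uv\,v^i$. Hence $\xi$ holds wherever $\n{need}$ does, and $\xi\U\theta_1$ follows.
\end{proof}

\begin{lemma}\label{lem:burst}
If $\pat$ has $\n{Test}(j)$ and $C$ has type~2, then $C\pat$ has $\n{Block}(j)$.
\end{lemma}

\begin{proof}
As (E2) fails, we have $u(vy)^\omega\in C$ and $u(vv^\circ vy)^\omega\notin C$, where $h(v)$ is idempotent. Let $\ell=|v|$. Let $\n{ctrl}$ say that $\tau$ spells a word
\[
u\ (v\,v^{i_1}\,vy)\ (v\,v^{i_2}\,vy)\cdots
\]
and that $\n{zone}$ covers exactly the factors $v^{i_k}$, which we call \emph{bursts}. It further says that $\n{need}$ and a proposition $\n{go}$ hold only inside bursts, never on the first copy of $v$ in a burst, and that every burst contains a $\n{go}$. Consider
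\[
\exists\tau.\ \n{ctrl}\wedge\G\big(\n{go}_\tau\to\theta_0\wedge(\n{need}_\tau\U\theta_1)\big)\wedge\n{Filter}_\ell.
\]
Suppose that $\theta_0\wedge(\xi\U\theta_1)$ holds infinitely often. Choose $i_1,i_2,\dots$ in turn so that each burst contains, after its first copy of $v$, one such position together with the position at which its until is fulfilled. Put $\n{go}$ at the former, and put $\n{need}$ from there up to, but excluding, the latter. Then $\xi'$ holds everywhere. The truth word is the spelled word, which is in $C$.

Conversely, let the formula hold, and suppose that almost all bursts contain a dead copy. Restore all marks except those of one dead copy in each such burst. By monotonicity, the word stays in $C$. By idempotence, $C$ contains a word $us_1s_2\cdots$ in which finitely many $s_k$ equal $vy$ and all others equal $vv^\circ vy$. Finitely many applications of (E1) give $u(vv^\circ vy)^\omega\in C$, a contradiction.

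So infinitely many bursts have no dead copy. In such a burst, (F2) shows that $\xi$ holds wherever $\n{need}$ does. An interval of $\n{need}$ positions cannot leave its burst. Hence $\theta_0\wedge(\xi\U\theta_1)$ holds at the $\n{go}$ positions of these bursts.
\end{proof}

\begin{lemma}\label{lem:negate}
If $\pat$ has $\n{Rec}(j)$ and $C$ is not monotone, then $C\pat$ has $\n{Block}(j)$.
\end{lemma}

\begin{proof}
Let $\n{ctrl}$ say that $\tau$ spells a pair $\gamma\sqsubseteq\gamma'$ with $\gamma\in C$ and $\gamma'\notin C$. Consider
\[
\exists\tau.\ \n{ctrl}\wedge\G\F\big(\theta_0\wedge(\n{need}_\tau\U\theta_1)\big)\wedge\n{Switch}(\G\F\neg\xi').
\]
The argument $\G\F\neg\xi'$ is expressible by $\n{Rec}(j)$ and has the same truth value at all positions. The truth word is thus $\gamma'$ if the argument holds, and $\gamma$ otherwise. So the last conjunct says $\F\G\xi'$, and the formula implies $\G\F(\theta_0\wedge(\xi\U\theta_1))$. For the converse, let $\n{need}$ hold exactly where $\xi$ holds.
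\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We show by induction that a pattern of cost $(a,t)$ has $\n{Test}(a)$ and, if $t\ge1$, also $\n{Block}(t-1)$. This holds for the empty pattern. Suppose that it holds for $\pat$. Then $\pat$ also has $\n{Rec}(t)$, by $\n{Test}(0)$ if $t=0$ and by Lemma~\ref{lem:counter} otherwise. The pattern $C\pat$ inherits all abilities of $\pat$, so we need only consider the components that $C$ increases.
\begin{itemize}
\item If $C$ has type~3 or~5, then $C\pat$ has $\n{Until}(a)$ by Lemma~\ref{lem:until}, and hence $\n{Test}(a+1)$ by Lemma~\ref{lem:counter}.
\item If $C$ has type~2 or~3, then $C\pat$ has $\n{Block}(a)$, by Lemma~\ref{lem:burst} or Lemma~\ref{lem:until}. This covers an increase of the second component to $a+1$.
\item If $C$ has type~4 or~5, then $C\pat$ has $\n{Block}(t)$ by Lemma~\ref{lem:negate}.
\end{itemize}
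For rank $r\ge1$, Lemma~\ref{lem:hard} now gives the required sentence. For rank $0$, the sentence $\exists\pi.\F a_\pi$ encodes graph reachability.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Efficient Fragments}

For a finite set $\mathcal C$ of contexts, let $\mathcal L(\mathcal C)$ be the set of sentences in which every non-basic context belongs to $\mathcal C$. The class TOWER consists of the problems solvable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Completeness for TOWER refers to elementary reductions~\cite{Schmitz16}.

\begin{corollary}\label{cor:trichotomy}
For every finite set $\mathcal C$ of contexts, exactly one of the following holds.
\begin{enumerate}
\item All contexts in $\mathcal C$ have type~1. Every fixed sentence of $\mathcal L(\mathcal C)$ can be checked in \textup{NLOGSPACE}.
\item All have type~1 or~2, and type~2 occurs. Every fixed sentence can be checked in \textup{PSPACE}, and some sentence is \textup{PSPACE}-complete.
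\item Some context has type~3, 4 or~5. For every $k\ge0$, some fixed sentence is $k$-\textup{EXPSPACE}-complete.
\end{enumerate}
If the sentence is part of the input, model checking $\mathcal L(\mathcal C)$ is in $2$-\textup{EXPSPACE} in the first two cases and \textup{TOWER}-complete in the third.
\end{corollary}

\begin{proof}
Patterns of type~1 contexts have rank $0$. Patterns of types~1 and~2 in which type~2 occurs have cost $(0,1)$. If $C$ has any other type, then $C^{k+1}$ has rank $k+1$. So the three cases follow from Theorem~\ref{thm:main}.

If the sentence is part of the input, the alphabets and the automata for the quantifier-free parts have exponential size. With types~1 and~2 only, each application of Lemma~\ref{lem:step} raises $n$ to a constant power and multiplies $\log(mn)$ by $O(n)$. Thus $n$ and $\log(mn)$ stay doubly exponential, which gives $2$-EXPSPACE. In general each step costs at most one exponential of a polynomial, which gives TOWER.

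In the third case, the sentence constructed for $C^{k+1}$ can be computed in time elementary in $k$, since each step copies its subformulas a bounded number of times. It decides on $K_\iota$ whether the universal machine accepts with width $d_k\ge\exp_k(n)$. This problem is TOWER-hard when $k$ is part of the input.
\end{proof}

Taking $\mathcal C=\{\G x\}$ shows that model checking is TOWER-complete even if all quantifiers are existential and occur only below $\wedge$, $\vee$, $\X$, $\F$ and $\G$. So the absence of quantifier alternation does not by itself give an elementary bound.

\subsection{Temporal Information Flow Policies}

Let $\theta(\pi,\pi')$ be the quantifier-free formula which says that two paths agree on their outputs unless and until their public inputs differ. Then $\n{NI}(\pi)=\forall\pi'.\,\theta(\pi,\pi')$ states noninterference from the current state of $\pi$ on.

The policy $\forall\pi.\,\F\G\,\n{NI}(\pi)$ says that every execution eventually stays secure. Its negation has the single context $\G\F x$, so it can be checked in NLOGSPACE. The same holds for $\forall\pi.\,\F(\n{logout}_\pi\wedge\G\,\n{NI}(\pi))$, whose negation has the response context $\G(p\to\F x)$. The remark on efficiency in~\cite{FRS13} covers neither policy.

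The negations of $\forall\pi.\,\G\F\,\n{NI}(\pi)$ and $\forall\pi.\,\F\,\n{NI}(\pi)$ have contexts of types~2 and~3, so both policies can be checked in PSPACE. The two forms differ once they are nested. Universal policies nested through $\G\F$ remain in PSPACE at every fixed depth. For universal policies nested through $\F$, each further level costs an exponential in the worst case.

\section{Conclusions and Open Problems}\label{sec:conclusions}

We have determined the worst-case complexity of HyperCTL* model checking, in the size of the system, for every pattern of $\omega$-regular contexts between path quantifiers. In the presence of the basic contexts, the NLOGSPACE bound for a single block of quantifiers extends to the contexts of type~1 and to no others, since NLOGSPACE differs from PSPACE. Contexts of type~2 can be nested without leaving PSPACE. Every other context generates the whole hierarchy of exponential space classes.

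Two questions remain. First, when the formula is part of the input, we have not determined the exact complexity of the elementary fragments in Corollary~\ref{cor:trichotomy}. Second, the rank is exact for patterns, but an individual sentence may be easier than its pattern. This can happen, for example, if it fills different holes of a context with formulas of different cost. It would be interesting to refine the classification so that it treats each hole separately.

\begin{thebibliography}{99}
\small
\bibitem{BMP15} L.~Bozzelli, B.~Maubert, and S.~Pinchinat. Unifying hyper and epistemic temporal logics. In \emph{FoSSaCS}, 2015. arXiv:1409.2711.
\bibitem{Buchi62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.
\bibitem{CM03} O.~Carton and M.~Michel. Unambiguous B\"uchi automata. \emph{Theoretical Computer Science}, 297, 2003.
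\bibitem{POST14} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez. Temporal logics for hyperproperties. In \emph{POST}, 2014. arXiv:1401.4492.
\bibitem{CS10} M.~R. Clarkson and F.~B. Schneider. Hyperproperties. \emph{Journal of Computer Security}, 18(6), 2010.
\bibitem{FRS13} B.~Finkbeiner, M.~N. Rabe, and C.~S\'anchez. A temporal logic for hyperproperties. arXiv:1306.6657, 2013.
\bibitem{FRS15} B.~Finkbeiner, M.~N. Rabe, and C.~S\'anchez. Algorithms for model checking HyperLTL and HyperCTL*. In \emph{CAV}, 2015.
\bibitem{MS97} O.~Maler and L.~Staiger. On syntactic congruences for $\omega$-languages. \emph{Theoretical Computer Science}, 183, 1997.
\bibitem{McN66} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Information and Control}, 9, 1966.
\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science}, 32, 1984.
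\bibitem{PW97} J.-\'E. Pin and P.~Weil. Polynomial closure and unambiguous product. \emph{Theory of Computing Systems}, 30, 1997.
\bibitem{Rabe16} M.~N. Rabe. \emph{A Temporal Logic Approach to Information-flow Control}. PhD thesis, Saarland University, 2016.
\bibitem{Schmitz16} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Transactions on Computation Theory}, 8(1), 2016.
\bibitem{SVW87} A.~P. Sistla, M.~Y. Vardi, and P.~Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoretical Computer Science}, 49, 1987.
\bibitem{Sto74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{VW94} M.~Y. Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Information and Computation}, 115, 1994.
\end{thebibliography}

\end{document}
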